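# RANDOM SUPERPOSITION AND MODEL CHECKING FOR INFINITE GIBBS POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

Møller and Berthelsen showed how to add points to a finite locally stable point process so that the result is Poisson exactly when the correct Papangelou intensity is used. We prove this characterization, for the same procedure, for infinite Gibbs processes in $\mathbb R^k$. The model is assumed to be locally stable, of finite range and of bounded attraction, which covers the Strauss, hard core and area-interaction models at all parameter values. The true intensity is assumed to be hereditary and continuous in a weak sense; it may be unbounded and of infinite range. No low activity, uniqueness, mixing or stationarity condition is needed. When the true intensity also has finite range, we obtain a stability estimate whose constants do not depend on the volume. For translation invariant models, we obtain a test based on the superposition whose type II error is exponentially small in the observed volume, against each bounded, translation invariant alternative of finite range.

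*AMS subject classifications:* Primary 60G55; secondary 60K35, 62M30.

*Keywords and phrases:* complementary point process, Gibbs process, model checking, phase transition, spatial birth-death process, time reversal.

## 1. Introduction.

A Gibbs point process is specified by its Papangelou intensity $\lambda(x,u)$, the conditional intensity of a point at $u$ when the remaining points form the configuration $x$. If $\lambda(x,u)\le\beta(u)$, the process is called locally stable, and it can be realized inside a Poisson process with intensity function $\beta$. See Georgii and Küneth (1997) for finite processes and Betsch (2022) for infinite ones. Explicit thinnings of the Poisson process were obtained from spatial birth-death processes by Kendall and Møller (2000) and Fernández, Ferrari and Garcia (2002), and by a sequential method by Hofer-Temmel and Houdebert (2019) and Last and Otto (2023).

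Møller and Berthelsen (2012) went in the opposite direction. They start the birth-death process of a fitted model at the data $X^*$, and use it to generate a complementary process $Y(X^*)$. Their Theorem 2 says that, for finite locally stable processes, $D^*=X^*\cup Y(X^*)$ is Poisson with intensity function $\beta$ if and only if the model is correct. The proof recovers the density of $X^*$ from that of $D^*$ by induction on the total number of points.

For infinite processes, the distribution of $X^*$ cannot in general be recovered from that of $D^*$. For example, the area-interaction model can have several Gibbs distributions (Ruelle, 1971), and we shall see that all of them give the same Poisson superposition. Nor can the finite theorem be applied conditionally on the data outside a window, because $D^*$ does not reveal which of its points are data.

In this paper we show that a Poisson superposition nevertheless identifies the model. We assume that the model is locally stable, has finite range, and has bounded attraction, meaning that adding points increases $\lambda$ by at most a fixed factor. Section 2 states these conditions and shows, by a routine approximation, that a correct model gives a Poisson process. Section 3 contains the main estimate, which is proved in Appendix A. It describes the superposition at the centre of a large empty region, uniformly in the configuration outside.

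Section 4.1 proves the main result, Theorem 2: if $X^*$ is Gibbs for a hereditary and continuous intensity, then $D^*$ is Poisson with intensity function $\beta$ if and only if $X^*$ is Gibbs for $\lambda$. This holds at every activity, also when phases coexist. Section 4.2 gives a quantitative version for true intensities of finite range. It is uniform in the volume, and so adds to the earlier theorem for finite processes too. Møller and Berthelsen studied the power of their procedure by simulation. Section 4.3 shows that, in the translation invariant case, the superposition detects every bounded finite range alternative with exponentially small error.

Other transformations into Poisson processes have been used for model checking. Møller and Schoenberg (2010) use thinning, which requires a positive lower bound on the Papangelou intensity. For processes ordered in time, superposition based on the intensity given the past goes back to Brémaud (1981); see also Clements, Schoenberg and Veen (2012). Coeurjolly and Lavancier (2013) give asymptotic tests for stationary Gibbs processes based on residuals instead. We know of no earlier infinite-volume version of the theorem of Møller and Berthelsen.

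## 2. Preliminaries.

### 2.1. *Assumptions.*

Let $S\subseteq\mathbb R^k$ be a Borel set and $\beta:S\to(0,\infty)$ a measurable function. We also write $\beta$ for the measure $\beta(u)\,du$, and Poisson$(S,\beta)$ for the distribution of the corresponding Poisson process.

Divide $S$ into *cells* $S_i=S\cap(i+[-\frac12,\frac12)^k)$, $i\in\mathbb Z^k$. With $\|\cdot\|$ the maximum norm, $S_i$ and $S_j$ are *neighbours* if $\|i-j\|\le1$. Thus a cell has $\Delta=3^k$ neighbours, itself included. Let $\Lambda_n$ be the union of the cells with $\|i\|\le n$. A *configuration* is a subset of $S$ with finitely many points in each cell, and $|x|$ denotes cardinality.

By a *Papangelou intensity* we mean a measurable function $\lambda(x,u)\in[0,\infty)$ of a configuration $x$ and a point $u\notin x$ such that

$$\lambda(x,u)\lambda(x\cup\{u\},v)=\lambda(x,v)\lambda(x\cup\{v\},u),\tag{1}$$

and which is *hereditary*: if $y\subseteq x$ and $\lambda(y,u)=0$, then $\lambda(x,u)=0$. For $u\in x$ we put $\lambda(x,u)=\lambda(x\setminus\{u\},u)$. A point process $X$ is *Gibbs for* $\lambda$ if it satisfies the Georgii–Nguyen–Zessin equation

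$$\mathrm E\sum_{u\in X}g(X\setminus\{u\},u)=\mathrm E\int_S g(X,u)\lambda(X,u)\,du\tag{2}$$

for all measurable $g\ge0$.

For a diffuse measure $\mu$, define a measure $\sigma_\mu$ on finite sets by

$$\int g\,d\sigma_\mu=g(\emptyset)+\sum_{j\ge1}\frac1{j!}\int g(\{u_1,\dots,u_j\})\,\mu(du_1)\cdots\mu(du_j).$$

The definition gives

$$\int\sum_{x\subseteq z}g(x,z\setminus x)\,\sigma_\mu(dz)=\iint g(x,y)\,\sigma_\mu(dx)\,\sigma_\mu(dy).\tag{3}$$

Write $\sigma=\sigma_\beta$, and let $\sigma_\Lambda$ be its restriction to the subsets of a finite union of cells $\Lambda$. If $\beta(\Lambda)<\infty$, then Poisson$(\Lambda,\beta)=e^{-\beta(\Lambda)}\sigma_\Lambda$.

Put $p=\lambda/\beta$. For $x=\{u_1,\dots,u_j\}$ disjoint from a configuration $\xi$, define the *weights*

$$w(x\mid\xi)=\prod_{i=1}^j p(\xi\cup\{u_1,\dots,u_{i-1}\},u_i),\qquad w(x)=w(x\mid\emptyset).$$

By (1), the order of the points is irrelevant. The function $w$ is the unnormalized density of the model. Iterating (2) shows that a Gibbs process satisfies

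$$\mathrm E\,g(X\cap\Lambda,X\setminus\Lambda)=\mathrm E\Big[1[X\cap\Lambda=\emptyset]\int g(x,X)\,w(x\mid X)\,\sigma_\Lambda(dx)\Big];\tag{4}$$

see Section 2 of Last and Otto (2023). In other words, given $X\setminus\Lambda=\xi$, the $\sigma_\Lambda$-density of $X\cap\Lambda$ is proportional to $w(\cdot\mid\xi)$.

Throughout, the model $\lambda$ satisfies the following conditions for some finite constants $b>0$ and $K\ge1$.

- **(A1)** *Local stability:* $\lambda(x,u)\le\beta(u)$, and $\beta(S_i)\le b$ for all $i$.
- **(A2)** *Finite range:* $\lambda(x,u)$ depends on $x$ only through its points within distance one of $u$.
- **(A3)** *Bounded attraction:* $\lambda(x,u)\le K\lambda(y,u)$ whenever $y\subseteq x$.

Any finite range reduces to (A2) by a change of scale. Neither $b$ nor $K$ is required to be small.

The data $X^*$ will be Gibbs for another Papangelou intensity $\lambda^*$, with weights $w^*$ defined using the same $\beta$. We do not impose (A1)–(A3) on $\lambda^*$. Let $\Pi$ follow Poisson$(S,\beta)$. We call $\lambda^*$ *continuous* if, for almost all $u$, almost surely

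$$\sup_{x\subseteq\Pi}|\lambda^*(x,u)-\lambda^*(x\cap\Lambda_n,u)|\to0\quad\text{as }n\to\infty.\tag{5}$$

Events such as "some subset of $\Pi$ belongs to a given Borel set" are projections of Borel sets, and hence measurable after completion.

**Remark 1.** Condition (A3) holds with $K=1$ for repulsive models, such as the Strauss and hard core models. It holds whenever $\lambda/\beta$ is bounded away from zero, as for the area-interaction model, and it is preserved under products. It also holds for a bounded pair interaction function of range one with a hard core, if we set $\lambda(x,u)=0$ whenever the points of $x\cup\{u\}$ within distance one of $u$ violate the hard core.

Every intensity of finite range is continuous. So is $\lambda^*(x,u)=\rho(u)\exp(-\sum_{v\in x}\phi(u,v))$, taken to be zero when $\sum_{v\in x}|\phi(u,v)|=\infty$, provided that $\int\min(1,|\phi(u,v)|)\,\beta(dv)<\infty$ for all $u$. Indeed, $\sum_{v\in\Pi\setminus\Lambda_n}|\phi(u,v)|$ then tends to zero almost surely. This includes the Lennard-Jones potential in dimensions two and three.

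### 2.2. *The complementary point process.*

Let $x$ be a configuration and $W$ a finite union of cells. The following is Algorithm 1 of Møller and Berthelsen (2012), run in $W$ with boundary condition $x\setminus W$. Lifetimes are exponential with mean one, marks are uniform on $[0,1]$, and all random inputs are independent.

**Algorithm 1.**

(a) Set $X_0=x$. Each point of $x\cap W$ is removed at the end of its lifetime. The points of $x\setminus W$ remain forever.

(b) Generate *proposals* $(u,s)$ from a Poisson process on $S\times(0,\infty)$ with intensity $\beta(du)\,ds$, each with a lifetime and a mark. If $u\in W$ and the mark is at most $p(X_{s-},u)$, add $u$ at time $s$ and keep it for its lifetime. This defines a right-continuous trajectory $(X_t)_{t\ge0}$.

(c) Generate *test points* $u$ from Poisson$(S,\beta)$, each with a lifetime $T_u$ and a mark $M_u$. Return the set $Y_W(x)$ of test points $u\in W$ with $M_u>p(X_{T_u},u)$.

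We use the same random inputs for all $W$. The next proposition is a standard bound on the speed of propagation, cf. Garcia and Kurtz (2006) and Penrose (2008). It is verified in Appendix A.

**Proposition 1.** *For $M\ge n+2$ there is an event $E_{n,M}$, determined by the proposals and test points in $\Lambda_M$, with $\mathrm P(E_{n,M})\to0$ as $M\to\infty$ and the following property. Outside $E_{n,M}$, for all $W\supseteq\Lambda_M$, the runs with inputs $(x,W)$ and $(x\cap\Lambda_M,\Lambda_M)$ have the same trajectory in $\Lambda_{n+1}$ up to time $\sqrt M$, and the same output in $\Lambda_n$.*

Hence, almost surely, the trajectories and outputs stabilize locally as $W\uparrow S$. The limits define the infinite birth-death process $(X_t)$ and the *complementary point process* $Y(x)$, and Proposition 1 remains true for $W=S$. Given the trajectory, $Y(x)$ is a Poisson process with intensity $I(u)\beta(du)$, where

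$$I(u)=\int_0^\infty e^{-t}\,(1-p(X_t,u))\,dt\in[0,1].\tag{6}$$

We use the following consequence of Theorem 1 in Møller and Berthelsen (2012). Suppose that a point process on a set of finite volume, on which $\beta$ is integrable, has a density $f$ with $f(x\cup\{u\})\le\beta(u)f(x)$. If the algorithm is run with the Papangelou intensity of $f$, then the union of input and output is Poisson with intensity function $\beta$.

**Theorem 1.** *Assume (A1)–(A3), and let $X$ be Gibbs for $\lambda$. Then $(X\cap W)\cup Y_W(X)$ follows Poisson$(W,\beta)$ for every finite union of cells $W$, and $X\cup Y(X)$ follows Poisson$(S,\beta)$.*

**Proof.** By (4), given $X\setminus W=\xi$, the process $X\cap W$ is finite and locally stable, with Papangelou intensity $\lambda(\cdot\cup\xi,\cdot)$ on the configurations of positive density. The trajectory almost surely stays among these configurations. The quoted result therefore gives the first assertion. The second follows by letting $W\uparrow S$. ∎

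## 3. The superposition inside a large empty region.

For integers $n>\ell\ge1$, write

$$\Lambda=\Lambda_\ell,\qquad A=\Lambda_n,\qquad U=A\setminus\Lambda.$$

For a configuration $\xi\subseteq S\setminus A$ and finite $x,y\subseteq\Lambda$, define

$$H_\xi(x,y)=\mathrm E_{\xi\cup x}\Big[\prod_{u\in y}I(u)\,\exp\Big(-\int_AI\,d\beta\Big)\Big],\tag{7}$$

where the subscript is the initial state of the trajectory. By (6), $H_\xi(x,\cdot)$ is the $\sigma_\Lambda$-density of $Y(\xi\cup x)\cap\Lambda$ on the event that $Y(\xi\cup x)\cap U=\emptyset$. Note that $H_\xi(x,y)\le H_\xi(x,\emptyset)$ and $e^{-\beta(A)}\le H_\xi(x,\emptyset)\le1$. Put

$$h_\xi(x,y)=\frac{H_\xi(x,y)}{H_\xi(\emptyset,\emptyset)},\qquad d_\xi(z)=\sum_{x\subseteq z}w(x)\,h_\xi(x,z\setminus x).$$

If $A=S$, Theorem 1 gives $d_\emptyset=1$ almost everywhere. The following proposition, proved in Appendix A, shows that this identity remains approximately true whatever lies outside $A$.

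**Proposition 2.** *Assume (A1)–(A3). There are $c>0$, depending only on $k,b,K$, and $C,n_0<\infty$, depending only on $k,b,K,\ell$, such that for all $n\ge n_0$ and all configurations $\xi\subseteq S\setminus A$,*

$$\int|d_\xi(z)-1|\,\sigma_\Lambda(dz)\le Cn^{-c}\tag{8}$$

*and*

$$h_\xi(z,\emptyset)\ge C^{-1}2^{-|z|}\quad\text{for all finite }z\subseteq\Lambda_{\ell-1}.\tag{9}$$

**Remark 2.** Proposition 1 does not suffice here. The denominator $H_\xi(\emptyset,\emptyset)$ is typically exponentially small in $n^k$, so rare chains of influence could dominate the ratios $h_\xi$. We do not show that these ratios forget $\xi$. Instead we reverse time, after which the conditioning on an empty region only removes some of the Poisson points driving the dynamics. We then bound the chains of influence under the conditional distribution itself.

## 4. Model checking.

### 4.1. *The characterization.*

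Let $X^*$ be Gibbs for $\lambda^*$, and let $D^*=X^*\cup Y(X^*)$, where $Y$ is generated using the model $\lambda$.

**Theorem 2.** *Assume that $\lambda$ satisfies (A1)–(A3) and that $\lambda^*$ is continuous. Then $D^*$ follows Poisson$(S,\beta)$ if and only if $X^*$ is Gibbs for $\lambda$. In that case $w^*=w$ $\sigma$-almost everywhere, and $\lambda^*(X^*,u)=\lambda(X^*,u)$ almost surely for almost all $u$.*

**Proof.** The "if" part is Theorem 1. For the converse we use the notation of Section 3. Let $v_n=\mathrm P(D^*\cap A=\emptyset)$, which is positive by (4) and (7). Let

$$\nu_n(d\xi)=v_n^{-1}\,1[\xi\cap A=\emptyset]\,H_\xi(\emptyset,\emptyset)\,\mathrm P(X^*\in d\xi)$$

be the distribution of $X^*$ given that $D^*\cap A=\emptyset$. By (3), (4) and (7),

$$\mathrm P(D^*\cap U=\emptyset,\ D^*\cap\Lambda\in dz,\ X^*\setminus A\in d\xi)=v_n\,d^*_\xi(z)\,\sigma_\Lambda(dz)\,\nu_n(d\xi),\tag{10}$$

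where $d^*_\xi(z)=\sum_{x\subseteq z}w^*(x\mid\xi)\,h_\xi(x,z\setminus x)$.

Suppose now that $D^*$ follows Poisson$(S,\beta)$. Then $v_n=e^{-\beta(A)}$, and for almost all $z\subseteq\Lambda$, the measure $d^*_\xi(z)\nu_n(d\xi)$ is the conditional distribution of $X^*\setminus A$ given $D^*\cap A=z$.

We first control the dependence of $w^*(x\mid\xi)$ on $\xi$. Fix $\varepsilon\in(0,\frac12)$, and put

$$\Gamma_n(z)=\{\xi\subseteq S\setminus A:\ |w^*(x\mid\xi)-w^*(x)|\le\varepsilon w^*(x)\text{ for all }x\subseteq z\}.$$

Let $\pi_n(z)$ be the probability that some subset of $\Pi\setminus A$ is not in $\Gamma_n(z)$. The processes $\Pi\cap\Lambda$ and $\Pi\setminus\Lambda$ are independent, and the distribution of the first is equivalent to $\sigma_\Lambda$. So (5) shows that, for almost all finite $y\subseteq\Lambda$ and $u\in\Lambda$,

$$\sup_{\xi\subseteq\Pi\setminus\Lambda_n}|\lambda^*(y\cup\xi,u)-\lambda^*(y,u)|\to0\quad\text{almost surely}.$$

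Each $w^*(x\mid\xi)$ is a finite product of terms $\lambda^*(y\cup\xi,u)/\beta(u)$, and by heredity it vanishes if $w^*(x)=0$. Hence $\pi_n(z)\to0$ for almost all $z$.

Given $D^*\cap A$, the process $D^*\setminus A$ is still Poisson, and it contains $X^*\setminus A$. Therefore, for almost all $z$, both of the probability measures $\nu_n(d\xi)$ and $d^*_\xi(z)\nu_n(d\xi)$ give $\Gamma_n(z)$ mass at least $1-\pi_n(z)$.

We prove by induction on $m$ that $w^*(z)=w(z)$ for almost all $z\subseteq\Lambda_{\ell-1}$ with $|z|=m$. For $m=0$ both sides equal one. If the assertion holds below $m$, then for almost all such $z$,

$$\tilde d_\xi(z):=\sum_{x\subseteq z}w^*(x)\,h_\xi(x,z\setminus x)=d_\xi(z)+(w^*(z)-w(z))\,h_\xi(z,\emptyset).\tag{11}$$

On $\Gamma_n(z)$ we have $|d^*_\xi(z)-\tilde d_\xi(z)|\le\varepsilon\tilde d_\xi(z)$. With $r_n(z)=\int|d_\xi(z)-1|\,\nu_n(d\xi)$, it follows that

$$\Big|\int_{\Gamma_n(z)}\tilde d_\xi(z)\,\nu_n(d\xi)-1\Big|\le2\varepsilon+\pi_n(z),\qquad
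\Big|\int_{\Gamma_n(z)}d_\xi(z)\,\nu_n(d\xi)-1\Big|\le r_n(z)+\pi_n(z).$$

Thus (9) and (11) give

$$C^{-1}2^{-m}(1-\pi_n(z))\,|w^*(z)-w(z)|\le2\varepsilon+2\pi_n(z)+r_n(z).$$

By (8) and Fatou's lemma, $\liminf_n r_n(z)=0$ for almost all $z$. Letting $n\to\infty$, and then $\varepsilon\to0$ along a sequence, completes the induction. Since $\ell$ is arbitrary, $w^*=w$ $\sigma$-almost everywhere.

Finally, by (4) and heredity, $X^*\cap\Lambda_n$ has a $\sigma$-density which vanishes where $w^*$ does. So, almost surely and for almost all $u$, the set $x=X^*\cap\Lambda_n$ satisfies $w^*(x)=w(x)>0$ and $w^*(x\cup\{u\})=w(x\cup\{u\})$. Dividing gives

$$\lambda^*(X^*\cap\Lambda_n,u)=\lambda(X^*\cap\Lambda_n,u).$$

As $X^*$ is a subset of the Poisson process $D^*$, we may let $n\to\infty$, using (5) on the left and (A2) on the right. We obtain $\lambda^*(X^*,u)=\lambda(X^*,u)$, so $X^*$ satisfies (2) with $\lambda$. ∎

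### 4.2. *A stability estimate.*

Let $d_{\mathrm{TV}}$ denote total variation distance, taken as a supremum over events, and put

$$\varepsilon_n=e^{\beta(\Lambda_n)}\,d_{\mathrm{TV}}\big(D^*\cap\Lambda_n,\ \text{Poisson}(\Lambda_n,\beta)\big).$$

**Theorem 3.** *Assume that $\lambda$ satisfies (A1)–(A3) and that $\lambda^*$ satisfies (A2). Let $\ell,m\ge1$, and let $c$ and $n_0$ be as in Proposition 2. If $n\ge n_0$ and $\varepsilon_n\le\frac12$, then*

$$\int1[|x|\le m]\,|w^*(x)-w(x)|\,\sigma_{\Lambda_{\ell-1}}(dx)\le C'(n^{-c}+\varepsilon_n),$$

*where $C'$ depends only on $k,b,K,\ell,m$.*

Thus a given local error in the model is visible in a box of fixed size, by a fixed amount, however large $S$ is and whichever Gibbs distribution $X^*$ follows.

**Proof.** Now $w^*(x\mid\xi)=w^*(x)$ in (10). Let $\bar h$, $\bar d$ and $\bar d^*$ be the $\nu_n$-averages of $h_\xi$, $d_\xi$ and $d^*_\xi$. By (10),

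$$\int|e^{\beta(A)}v_n\bar d^*-1|\,d\sigma_\Lambda\le2\varepsilon_n,\qquad|e^{\beta(A)}v_n-1|\le\varepsilon_n.$$

Together with (8), this gives

$$\int|\bar d^*-\bar d|\,d\sigma_\Lambda\le\delta:=2(2+e^{\beta(\Lambda)})\varepsilon_n+Cn^{-c}.$$

Put $g(x)=|w^*(x)-w(x)|\,\bar h(x,\emptyset)$. Since $\bar h(x,y)\le\bar h(x,\emptyset)$,

$$g(z)\le|\bar d^*(z)-\bar d(z)|+\sum_{x\subsetneq z}g(x).$$

Let $g_j$ be the $\sigma_\Lambda$-integral of $g$ over the sets with $j$ points. Then $g_0=0$, and (3) gives

$$g_j\le\delta+\sum_{i<j}g_i\,\frac{\beta(\Lambda)^{j-i}}{(j-i)!}.$$

As $\beta(\Lambda)\le b(2\ell+1)^k$, each of $g_1,\dots,g_m$ is at most a constant times $\delta$. Now apply (9). ∎

### 4.3. *The power of the procedure.*

For a window $W\in\{\Lambda_1,\Lambda_2,\dots\}$, let $D^*_W=(X^*\cap W)\cup Y_W(X^*)$. This is a finite simulation, which uses only the data within distance one of $W$.

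**Theorem 4.** *Let $S=\mathbb R^k$, let $\beta$ be constant, and let $\lambda$ be translation invariant and satisfy (A1)–(A3). For each $\alpha\in(0,1)$ and each $W$ there is a test, using only $D^*_W$, $\beta$ and $\alpha$, with the following properties.*

*(i) If $X^*$ is Gibbs for $\lambda$, the test rejects with probability at most $\alpha$.*

*(ii) Let $\lambda^*$ be bounded, translation invariant and of any finite range, with $\sigma(w^*\ne w)>0$. There are constants $C_*,c_*>0$ such that, for all $W$ and all Gibbs processes $X^*$ for $\lambda^*$, the test accepts with probability at most $C_*\exp(-c_*\operatorname{vol}(W))$.*

**Proof.** We use the inequality of Hoeffding (1963): the average of $j$ independent variables, with values in an interval of length $a$, deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2jt^2/a^2)$.

For a measurable family $F$ of $m$-point subsets of $\Lambda_n$, where $m\ge1$, consider the two functions

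$$\varphi(z)=\pm\,\frac{1[z\cap\Lambda_n\in F]-\sigma(F)\,1[z\cap\Lambda_n=\emptyset]}{1+\sigma(F)}.\tag{12}$$

They take values in $[-1,1]$ and have mean zero under Poisson$(S,\beta)$. For each $n$ and $m$, fix a countable algebra of such families $F$ which generates the $\sigma$-field. Enumerate as $(\varphi_r,M_r)$, $r\ge1$, all pairs consisting of a function (12) with $F$ in one of these algebras and an integer $M\ge n+2$.

Let $J_r$ be the set of $j\in(2M_r+1)\mathbb Z^k$ with $\Lambda_{M_r}+j\subseteq W$. The test rejects if, for some $r$ with $J_r\ne\emptyset$,

$$\frac1{|J_r|}\sum_{j\in J_r}\varphi_r(D^*_W-j)>\sqrt{\frac{2\log(2^r/\alpha)}{|J_r|}}.\tag{13}$$

In case (i) the summands are independent and centred, by Theorem 1. So (13) has probability at most $\alpha2^{-r}$, which proves (i).

In case (ii), let $m$ be the smallest cardinality at which $w^*$ and $w$ differ on a set of positive measure. Choose $\ell$, a sign, and a family $F$ of $m$-point subsets of $\Lambda_{\ell-1}$ with $\sigma(F)>0$, on which $\pm(w^*-w)$ is bounded below by a positive constant. Let $n-\ell$ exceed the range of $\lambda^*$, let $M\ge n+2$, and put

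$$D^0=(X^*\cap\Lambda_M)\cup Y_{\Lambda_M}(X^*\cap\Lambda_M).$$

By (3), (4) and (11), the conditional mean of $\varphi(D^0)$ given $X^*\setminus A=\xi$ is

$$\pm\frac{\mathrm P(X^*\cap A=\emptyset\mid\xi)\,H(\emptyset,\emptyset)}{1+\sigma(F)}\int_F\big[d(z)-1+(w^*(z)-w(z))h(z,\emptyset)\big]\,\sigma(dz).$$

Here $H,h,d$ refer to the state space $\Lambda_M$ and the configuration $\xi\cap\Lambda_M$. The numerator is at least $\exp(-(\beta+\sup\lambda^*)\operatorname{vol}(A))$. By Proposition 2, we can therefore fix $n$ and $\delta>0$ so that this mean is at least $4\delta$, for all $M$, $\xi$ and $X^*$.

On $m$-point sets, the conditional $\sigma$-density of $D^0\cap A$ is at most $(1+\sup\lambda^*/\beta)^m$. Hence we can approximate $F$ in $\sigma$-measure by a member of the countable algebra and keep the mean at least $3\delta$. Next fix $M$ so that $\mathrm P(E_{n,M})\le\delta/2$ and $M-n$ exceeds the range of $\lambda^*$. The resulting pair is some $(\varphi_r,M_r)$.

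For $j\in J_r$, let $D^j$ and $E^j$ be the analogues of $D^0$ and $E_{n,M}$ in the box $\Lambda_M+j$. By Proposition 1,

$$\varphi_r(D^*_W-j)\ge V_j:=\varphi_r(D^j-j)-2\cdot1[E^j].$$

Condition on $X^*$ outside $\bigcup_{j\in J_r}(A+j)$. By (4) and the finite range of $\lambda^*$, the $V_j$ are then independent. They take values in $[-3,1]$ and have means at least $2\delta$. For large $W$, the threshold in (13) is below $\delta$, so the test accepts with probability at most $\exp(-|J_r|\delta^2/8)$. Since $|J_r|/\operatorname{vol}(W)\to(2M+1)^{-k}$, this proves (ii). ∎

**Remark 3.** The constants in Theorem 4 involve void probabilities and may be very poor. The theorem therefore does not conflict with the low power that Møller and Berthelsen observed in a fixed window. It concerns a fully specified model, without estimated parameters. We do not know whether (A3), or the continuity of $\lambda^*$, can be removed from Theorem 2.

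## Appendix A.

**Proof of Proposition 1.** Put $t=\sqrt M$ and $L=M-n-1$. Suppose that the two runs disagree in a cell of $\Lambda_{M-1}$. Then some proposal in that cell was accepted in only one run, so the runs disagreed earlier in a neighbouring cell. Tracing back a disagreement in $\Lambda_{n+1}$ by time $t$, we obtain a sequence of proposals with decreasing times which reaches a cell with $\|i\|=M-1$. After erasing loops, there remain at least $L$ proposals in distinct, successively neighbouring cells, starting in $\Lambda_{n+1}$, with decreasing times in $[0,t]$.

Let $E_{n,M}$ be the event that such a sequence exists, or that a test point in $\Lambda_n$ has $T_u>t$. Counting sequences gives

$$\mathrm P(E_{n,M})\le(2n+3)^k\frac{(\Delta bt)^L}{L!}+\beta(\Lambda_n)e^{-t}\to0.\qquad∎$$

**Proof of Proposition 2.** It suffices to consider bounded $S$. Indeed, by Proposition 1, the quantities (7) for the state space $\Lambda_M$ and the configuration $\xi\cap\Lambda_M$ converge to $H_\xi(x,y)$ as $M\to\infty$. Then (9) passes to the limit, and so does (8), by Fatou's lemma. Below, "large $n$" means larger than a number depending only on $k,b,K,\ell$.

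Let $X'\subseteq\Lambda$ have $\sigma_\Lambda$-density proportional to $w$. Under $\mathrm P$, start the trajectory at $X_0=\xi\cup X'$, and put

$$Y=Y(X_0),\qquad D=X'\cup(Y\cap\Lambda),\qquad\mathrm Q=\mathrm P(\,\cdot\mid Y\cap U=\emptyset).$$

By (3) and (7), the $\sigma_\Lambda$-density of $D$ under $\mathrm Q$ is proportional to $d_\xi$. We show that $D$ is nearly Poisson under $\mathrm Q$.

*Step 1: the density of the trajectory.* Fix a horizon $T$. Following Fernández, Ferrari and Garcia (2002), we represent points by their life intervals. A point not in $\xi$ which is present during $[0,T]$ gives a *rod* $(u,s,t)$. Here $u$ is its location, $s$ is its birth time, with $s=0$ for the points of $X'$, and $t$ is the minimum of its death time and $T$. The rod is *short* if $t<T$ and *long* if $t=T$. On $\{0\le s<t\le T\}$, define

$$\mu(du,ds,dt)=e^{-(t-s)}\,\beta(du)\,\big[1_\Lambda(u)\delta_0(ds)+ds\big]\big[\delta_T(dt)+dt\big].$$

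Let $\omega$ be the set of rods. Its densities are taken with respect to $\sigma_\mu$. They are joint densities with the lifetimes of $\xi$ censored at $T$. We suppress these lifetimes in the notation, and use their $\mathrm P$-distribution as their reference measure.

The likelihood of a marked point process is the product of its stochastic intensities at its points, times the exponential of minus the integrated intensity (Daley and Vere-Jones, 2003, Section 7.3). So the $\mathrm P$-density of $\omega$ is proportional to

$$w(X')\prod_{(u,s,t)\in\omega,\ s>0}p(X_{s-},u)\ \exp\Big(-\int_0^T\!\!\int_Sp(X_t,u)\,\beta(du)\,dt\Big).$$

By (6), passing to $\mathrm Q$ weights the trajectory by a constant times $\exp(\int_0^\infty\int_Ue^{-t}p(X_t,u)\,\beta(du)\,dt)$. Put $a(u,t)=1-e^{-t}1_U(u)$. By the Markov property, the $\mathrm Q$-density is

$$q_T(\omega)\propto w(X')\prod_{(u,s,t)\in\omega,\ s>0}p(X_{s-},u)\ \exp\Big(-\int_0^T\!\!\int_Sa(u,t)p(X_t,u)\,\beta(du)\,dt\Big)\,G_T(X_T),\tag{14}$$

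where $G_T(X_T)$ is the conditional mean of the weight accumulated after time $T$. It satisfies $1\le G_T\le\exp(e^{-T}\beta(U))$.

For a finite nonempty collection $B$ of cells, let $B^+$ be the collection of their neighbours, so that $|B^+|\le\Delta|B|$. Let $N(B,T)$ be the number of rods in $B$ with $s\le T$.

Suppose that we add to $\omega$ a finite set $\omega'$ of rods in $B$. Then $w(X')$ does not increase, and the new factors in the product are at most one. By (A2) and (A3), an old factor is unchanged unless its rod lies in $B^+$, in which case it increases by a factor of at most $K$. The exponent changes by at most $bT|B^+|$. Hence

$$q_T(\omega\cup\omega')\le\exp(e^{-T}\beta(U))\,e^{\Delta bT|B|}\,K^{N(B^+,T)(\omega)}\,q_T(\omega).\tag{15}$$

If all rods of $\omega'$ are short, then $X_T$ is unchanged and the first factor on the right can be omitted.

*Step 2: exponential moments under $\mathrm Q$.* We use a self-bounding argument in the style of Dobrushin (1970). Put $T_1=(k+1)\log n$. For large $n$ we have $T_1\ge1$ and $e^{-T_1}\beta(U)\le1$.

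Let $\theta\ge1$ and $1\le T\le T_1$. With horizon $T_1$, the rods in one cell with $s\le T$ have $\mu$-measure at most $b(1+T)\le2bT$. The other rods in that cell have measure at most $bT_1$. Apply (15) with horizon $T_1$, taking $\omega'$ to be all the rods in $B$ and $\omega$ all the others, and integrate over both. With $C_1=1+\Delta b+b$, we get

$$\mathrm E_{\mathrm Q}\,\theta^{N(B,T)}\le\exp\big(|B|(C_1T_1+2b\theta T)\big)\ \mathrm E_{\mathrm Q}K^{N(B^+,T_1)}.\tag{16}$$

Let $\gamma=\sup_B|B|^{-1}\log\mathrm E_{\mathrm Q}K^{N(B,T_1)}$. This is finite, because $\mathrm Q\le e^{\beta(U)}\mathrm P$ and, $S$ being bounded, the total number of rods has all exponential moments under $\mathrm P$. Take $\theta=K^{2\Delta}$ and $T=T_1$ in (16). Jensen's inequality gives

$$2\Delta\gamma\le(C_1+2bK^{2\Delta})T_1+\Delta\gamma.$$

Inserting the resulting bound on $\Delta\gamma$ into (16), we obtain

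$$\mathrm E_{\mathrm Q}\,\theta^{N(B,T_1/\theta)}\le e^{C_2T_1|B|},\qquad1\le\theta\le T_1,$$

where $C_2=2C_1+2b+2bK^{2\Delta}$ does not depend on $\theta$.

Now fix $\theta\ge\max(K,e)$, depending only on $k,b,K$, so large that

$$\Delta(k+1)\Big(\frac b\theta+C_2\frac{\log K}{\log\theta}\Big)\le\frac12.$$

For the rest of the proof the horizon is $T=T_1/\theta$, and $n$ is so large that $T>1$ and $n\ge2\ell+2$. Two further applications of Jensen's inequality give

$$e^{\Delta bT|B|}\,\mathrm E_{\mathrm Q}K^{N(B^+,T)}\le n^{|B|/2},\qquad\mathrm E_{\mathrm Q}N(\Lambda,T)\le C_2(2\ell+1)^kT_1.\tag{17}$$

*Step 3: time reversal.* By (1), $w(x\cup\{u\})=w(x)p(x,u)$. Induction over the jumps of $X_t\cap A$, which starts at $X'$, therefore gives

$$w(X')\prod_{\text{births in }A}p(X_{s-}\cap A,u)=w(X_T\cap A)\prod_{\text{deaths in }A}p(X_t\cap A,u).$$

The products run over the births $(u,s)$ and deaths $(u,t)$ at times in $(0,T)$.

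Put $V=\Lambda_{n-1}$. For $u\in V$ we have $p(x\cap A,u)=p(x,u)$. For $u\in A\setminus V$, (A3) allows us to write $p(x,u)=R(x,u)\,p(x\cap A,u)$, where $R$ is the ratio and $0/0=0$. It follows that

$$w(X')\prod_{\text{all births}}p(X_{s-},u)=\Psi\prod_{\text{deaths in }V}p(X_t,u),\tag{18}$$

where

$$\Psi=w(X_T\cap A)\prod_{\text{deaths in }A\setminus V}p(X_t\cap A,u)\prod_{\text{births in }A\setminus V}R(X_{s-},u)\prod_{\text{births outside }A}p(X_{s-},u).$$

We next supply marks and rejected proposals for the reversed process. Recovering driving Poisson points in this way is classical for temporal processes; see Brémaud and Massoulié (1996) and Leclère et al. (2026).

Given the trajectory, attach to each short rod $(u,s,t)$ of $\omega$ in $V$ an independent mark, uniform on $[0,p(X_t,u)]$. Call these marked rods *real*. By (14) and (18), the interval almost surely has positive length.

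Also generate *ghost* rods. Given the trajectory, they form an independent Poisson process of marked short rods in $V$. Its intensity is the product of $\mu$ and Lebesgue measure on $[0,1]$, restricted to marks exceeding $p(X_t,u)$. The ghosts with $s=0$ lie in $\Lambda$ and have intensity $e^{-t}(1-p(X_t,u))\,\beta(du)\,dt$. Since the conditioning in $\mathrm Q$ does not involve the test points in $\Lambda$, we may take these ghosts to be the rods $(u,0,T_u)$, with marks $M_u$, for $u\in Y\cap\Lambda$ with $T_u<T$.

Let $\eta$ be the union of the real and ghost rods, with their marks but without their types. Let $\zeta$ consist of the remaining rods of $\omega$, namely the long rods and the rods outside $V$. We compute the joint density of $(\eta,\zeta)$.

For $u\in V$ and $t<T$, integrating $\mu$ over $s$ gives

$$\big(1-e^{-t}+e^{-t}1_\Lambda(u)\big)\,\beta(du)\,dt=a(u,t)\,\beta(du)\,dt.$$

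So, apart from the constraints on their marks, the ghosts contribute the factor

$$\exp\Big(-\int_0^T\!\!\int_Va(u,t)(1-p(X_t,u))\,\beta(du)\,dt\Big).$$

Up to a constant, this cancels the part of the exponential in (14) that comes from $V$. The densities of the real marks cancel the last product in (18).

Discard the null set on which two times in $(0,T)$ coincide. Given $(\eta,\zeta)$, exactly one assignment of types satisfies the constraints on the marks. To find it, go through $\eta$ in order of decreasing $t$, and declare a rod real if its mark is at most $p(X_t,u)$. This is well defined because $X_t$ involves only $\xi$, $\zeta$ and rods already classified.

By (3), the density of $(\eta,\zeta)$ with respect to $\sigma_{\mu\otimes\mathrm{Leb}}\otimes\sigma_\mu$, on the respective spaces of rods, is therefore proportional to

$$\Phi=\Psi\,G_T(X_T)\exp\Big(-\int_0^T\!\!\int_{S\setminus V}a(u,t)p(X_t,u)\,\beta(du)\,dt\Big),\tag{19}$$

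evaluated on the reconstructed trajectory. By (A2), $\Phi$ depends only on $X_T$ and on the trajectory outside $\Lambda_{n-2}$.

*Step 4: chains of influence.* Put $L=n-\ell-1\ge n/2$. A *chain* is a sequence of $L$ rods of $\eta$ with death times $t_1>\dots>t_L$, lying in distinct, successively neighbouring cells outside $\Lambda$, the first of which has $\|i\|=\ell+1$. Let $\mathcal E$ be the event that there is no chain.

There are at most $(2\ell+3)^k\Delta^L$ sequences of cells and $2^L$ assignments of types. Fix one of each. Let $B$ be the set of cells, and let $J\subseteq\{1,\dots,L\}$ index the real rods. Given $\omega$, the unmarked ghosts are Poisson with intensity at most $\mu$. By (3), the expected number of chains of this kind is thus at most

$$\int1[t_1>\dots>t_L]\Big[\int q_T(\omega\cup\{r_j:j\in J\})\,\sigma_\mu(d\omega)\Big]\mu(dr_1)\cdots\mu(dr_L),$$

where $r_j$ ranges over the short rods in the $j$th cell. By (15) for short rods and (17), the inner integral is at most $n^{L/2}$. Since $a\le1$, the remaining integral is at most $(bT)^L/L!$. As $T=O(\log n)$, for large $n$ we get

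$$\mathrm Q(\mathcal E^c)\le(2\ell+3)^k\Big(\frac{2e\Delta bT\sqrt n}{L}\Big)^L\le e^{-n}.\tag{20}$$

Let $\chi$ consist of the rods of $\eta$ in $\Lambda$, together with the birth times of the long rods in $\Lambda$. Let $\chi'$ be all the remaining data in $(\eta,\zeta)$, including the locations of those long rods and the censored lifetimes of $\xi$. Both $X_T$ and $\mathcal E$ are determined by $\chi'$.

We claim that on $\mathcal E$ the function $\Phi$ does not depend on $\chi$. Change $\chi$ while keeping $\chi'$ fixed. A rod of $\eta$ outside $\Lambda$ can change type only if its cell neighbours a cell of $\Lambda$, or if a rod outside $\Lambda$ in a neighbouring cell, with a later death time, has changed type. Hence a change of type in a cell with $\|i\|=n-1$ can be traced back to a cell with $\|i\|=\ell+1$, and erasing loops then produces a chain. So on $\mathcal E$ the trajectory outside $\Lambda_{n-2}$ is unchanged, which proves the claim.

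Consequently, on $\mathcal E$, the conditional distribution of $\chi$ given $\chi'$ is its normalized reference measure. That is:

- the unmarked rods of $\eta$ in $\Lambda$ form a Poisson process of short rods with intensity $\mu$;
- independently, the birth times of the long rods in $\Lambda$ are independent, with distribution $e^{-T}\delta_0(ds)+e^{-(T-s)}ds$ on $[0,T)$.

*Step 5: proof of (8).* Let $Z_0$ be the set of locations of the rods of $\eta$ with $s=0$. Given $\mathcal E$, it follows Poisson$(\Lambda,(1-e^{-T})\beta)$. Moreover, $D=Z_0$ unless a long rod has $s=0$ or a test point in $\Lambda$ has $T_u\ge T$. Therefore, under $\mathrm Q$,

$$\varepsilon:=d_{\mathrm{TV}}(D,\text{Poisson}(\Lambda,\beta))\le2\mathrm Q(\mathcal E^c)+e^{-T}\big(\mathrm E_{\mathrm Q}N(\Lambda,T)+2\beta(\Lambda)\big).$$

Since $e^{-T}=n^{-(k+1)/\theta}$, (17) and (20) give $\varepsilon\le n^{-c}$ for large $n$, with $c=k/\theta$.

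Because $d_\xi(\emptyset)=1$, the density of $D$ is $v\,d_\xi$, where $v=\mathrm Q(D=\emptyset)$. Hence

$$|v-e^{-\beta(\Lambda)}|\le\varepsilon,\qquad\int|v\,d_\xi-e^{-\beta(\Lambda)}|\,d\sigma_\Lambda\le2\varepsilon.$$

It follows that $\int|d_\xi-1|\,d\sigma_\Lambda\le(2+e^{\beta(\Lambda)})\varepsilon/v$. For large $n$ we have $v\ge\frac12e^{-\beta(\Lambda)}$, and (8) follows.

*Step 6: proof of (9).* The short rods in $\Lambda$ with $s\le1$ have $\mu$-measure at most $2\beta(\Lambda)$. So Step 4 and (17) give, for large $n$,

$$\mathrm Q(N(\Lambda,1)=0)\ge\mathrm Q(\mathcal E)\,e^{-2\beta(\Lambda)}-e^{1-T}\,\mathrm E_{\mathrm Q}N(\Lambda,T)\ge\tfrac12e^{-2\beta(\Lambda)}.$$

Let $\mathcal F$ be the event that no birth occurs in $\Lambda$ during $(0,1]$. By the definition of $\mathrm Q$,

$$\mathrm Q(N(\Lambda,1)=0)=\frac{\mathrm E_\xi\big[1_{\mathcal F}\,e^{-\int_UI\,d\beta}\big]}{\int w(x)\,\mathrm E_{\xi\cup x}\big[e^{-\int_UI\,d\beta}\big]\,\sigma_\Lambda(dx)}.$$

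The term $x=\emptyset$ shows that the denominator is at least $H_\xi(\emptyset,\emptyset)$. Hence

$$\mathrm E_\xi\big[1_{\mathcal F}\,e^{-\int_AI\,d\beta}\big]\ge\tfrac12e^{-3\beta(\Lambda)}H_\xi(\emptyset,\emptyset).\tag{21}$$

Now add a finite set $z\subseteq\Lambda_{\ell-1}$ to the initial state $\xi$, and fix lifetimes less than one for its points. Such lifetimes have probability $(1-e^{-1})^{|z|}\ge2^{-|z|}$. For any trajectory in $\mathcal F$ of the other points, the presence of $z$ changes $p(X_t,u)$ only for $u\in\Lambda$ and $t<1$. It therefore changes no birth factor in the likelihood on $[0,1]$, and it does not change $X_1$. The exponent of the likelihood and the integral $\int_AI\,d\beta$ each change by at most $\beta(\Lambda)$. By the Markov property at time one,

$$H_\xi(z,\emptyset)\ge2^{-|z|}e^{-2\beta(\Lambda)}\,\mathrm E_\xi\big[1_{\mathcal F}\,e^{-\int_AI\,d\beta}\big].$$

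Together with (21), this gives $h_\xi(z,\emptyset)\ge2^{-|z|-1}e^{-5\beta(\Lambda)}$, which proves (9). ∎

## References.

Betsch, S. (2022). Structural properties of Gibbsian point processes in abstract spaces. arXiv:2201.11415.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer, New York.

Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Annals of Probability* **24** 1563–1588.

Clements, R. A., Schoenberg, F. P. and Veen, A. (2012). Evaluation of space-time point process models using super-thinning. *Environmetrics* **23** 606–616.

Coeurjolly, J.-F. and Lavancier, F. (2013). Residuals and goodness-of-fit tests for stationary marked Gibbs point processes. *Journal of the Royal Statistical Society Series B* **75** 247–276.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes, Volume I*, Second ed. Springer, New York.

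Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications* **15** 458–486.

Fernández, R., Ferrari, P. A. and Garcia, N. L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Processes and Their Applications* **102** 63–88.

Garcia, N. L. and Kurtz, T. G. (2006). Spatial birth and death processes as solutions of stochastic equations. *ALEA* **1** 281–303.

Georgii, H.-O. and Küneth, T. (1997). Stochastic comparison of point random fields. *Journal of Applied Probability* **34** 868–881.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Hofer-Temmel, C. and Houdebert, P. (2019). Disagreement percolation for Gibbs ball models. *Stochastic Processes and Their Applications* **129** 3922–3940.

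Kendall, W. S. and Møller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Advances in Applied Probability* **32** 844–865.

Last, G. and Otto, M. (2023). Disagreement coupling of Gibbs processes with an application to Poisson approximation. arXiv:2104.00737.

Leclère, J., Ouazzani Chahdi, Y., Rosenbaum, M. and Szymanski, G. (2026). Exact conditional simulation of point processes: Application to pathwise market impact estimation. arXiv:2607.03239.

Møller, J. and Berthelsen, K. K. (2012). Transforming spatial point processes into Poisson processes using random superposition. *Advances in Applied Probability* **44** 42–62.

Møller, J. and Schoenberg, F. P. (2010). Thinning spatial point processes into Poisson processes. *Advances in Applied Probability* **42** 347–358.

Penrose, M. D. (2008). Existence and spatial limit theorems for lattice and continuum particle systems. *Probability Surveys* **5** 1–36.

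Ruelle, D. (1971). Existence of a phase transition in a continuous classical system. *Physical Review Letters* **27** 1040–1041.
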